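\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\Sseq}{\Sigma_{\mathrm{seq},n}}
\newcommand{\Sadj}{\Sigma_{\mathrm{adj},n}}
\newcommand{\SK}{\Sigma_{\mathrm{K},n}}
\newcommand{\ulo}{\underline{u}_n}
\newcommand{\uhi}{\overline{u}_n}

\begin{document}
\begin{frontmatter}

\title{Exact error laws for multivariate initial sequence estimators
in Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dai and Jones proved that their two initial sequence estimators do not,
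in the limit, underestimate the generalized variance in a Markov chain
central limit theorem. We determine the size and the sign of the error
for reversible, geometrically ergodic chains and functions with four
moments. The unadjusted estimator obeys a compact law of the iterated
logarithm and a central limit theorem, both with an observable
normalization. It underestimates with probability tending to one half,
and we find the critical inflation factor that makes it eventually an
upper bound. If the linear combinations of the output do not all
decorrelate at the same exponential rate, then with probability 1 the
adjusted estimator overestimates for all large $n$, by an explicit
multiple of $n^{-1/2}\log n$, while Kosorok's estimator underestimates
by a polynomially larger amount.
\end{abstract}

\end{frontmatter}

\section{Introduction}

An average computed by Markov chain Monte Carlo (MCMC) should come with
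a measure of its accuracy. Let $X_0,X_1,\ldots$ be a Markov chain on
$\mathcal X$ with invariant distribution $F$, let
$g:\mathcal X\to\real^p$, and estimate $\mu=\E_F\{g(X)\}$ by
$\mu_n=n^{-1}\sum_{j=1}^n g(X_j)$. The usual measures rest on the
central limit theorem (CLT)
\[
\sqrt n\,(\mu_n-\mu)\rightsquigarrow\mathcal N_p(0,\Sigma).
\]
The determinant $|\Sigma|$, called the generalized variance, fixes the
volume of a confidence ellipsoid for $\mu$. It also fixes the effective
sample size $\mathrm{ESS}=n(|\var_F\{g(X)\}|/|\Sigma|)^{1/p}$ of Vats,
Flegal and Jones \cite{VFJ}. An estimate of $|\Sigma|$ that is too small
makes the simulation look better than it is.

For reversible chains, Geyer \cite{Geyer} estimated a scalar $\Sigma$ by
summing pairs of empirical autocovariances for as long as they stay
positive. Kosorok \cite{Kosorok} gave a matrix version (mK). Dai and
Jones \cite{DJ} introduced the multivariate initial sequence estimator
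$\Sseq$ (mIS) and an adjusted estimator $\Sadj$ (mISadj). Their
Theorems~2 and~3 state that, with probability 1,
\begin{equation}\label{eq:DJ}
\liminf_{n\to\infty}|\Sseq|\ge|\Sigma|
\qquad\text{and}\qquad
\liminf_{n\to\infty}|\Sadj|\ge|\Sigma| .
\end{equation}
This gives no rate. Nor does it give the sign of the error, since an
estimator can satisfy \eqref{eq:DJ} and be too small for every $n$.

As far as we know, later work has settled neither point. Banerjee and
Vats \cite{BV} proved \eqref{eq:DJ} for a faster variant. They also
showed that the mIS truncation point diverges, and their simulations
suggested that it grows like a power of $n$. Berg and Song \cite{BS,SB}
constructed different estimators, which have a tuning parameter, and
proved them strongly consistent under geometric ergodicity. The survey
\cite{FK} records the bias and variance of initial sequence estimators
as unknown. Normal limits are available for lag window and batch means
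estimators with deterministic bandwidths \cite{Anderson,CBK}. The
closest analysis of a random bandwidth known to us is by Politis
\cite{Politis}, who thresholds the correlogram above its noise level and
obtains a truncation point of logarithmic order. Initial sequence rules
have no threshold, so they are stopped by the noise itself.

We replace \eqref{eq:DJ} by exact asymptotics. Assume geometric
ergodicity and four moments, and let $\rho_1$ and $\rho_J$ be the
largest and smallest exponential decay rates of the autocovariances of
the scalar functions $v^\top g$. Our main result, Theorem~\ref{th:mIS},
is a compact law of the iterated logarithm and a CLT for the matrix
$\Sseq$. It implies that, with probability 1, the set of limit points of
\begin{equation}\label{eq:intro}
\sqrt{\frac{n}{\log n\,\log\log n}}
\left(\frac{|\Sseq|}{|\Sigma|}-1\right)
\quad\text{is}\quad
\left[-2\sqrt{\frac{p}{\log(1/\rho_1)}},\;
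2\sqrt{\frac{p}{\log(1/\rho_1)}}\,\right].
\end{equation}
The other two estimators behave differently as soon as $\rho_J<\rho_1$,
which can only happen when $p\ge2$. Then, with probability 1,
\[
\frac{|\Sadj|}{|\Sigma|}-1\sim\tr(\Sigma^{-1}B)\,\frac{\log n}{\sqrt n}
\]
for an explicit nonzero positive semi-definite matrix $B$. Thus mISadj
is a strict overestimate for all large $n$. In contrast, mK is
eventually a strict underestimate, and it converges more slowly. Our
hypotheses are stronger than those of \cite{DJ}, but the number of
moments cannot be reduced.

Section~\ref{sec:notation} introduces the decay rates.
Section~\ref{sec:method} recalls the estimators and states the results.
Section~\ref{sec:examples} works out some examples. The proofs are in
the appendices.

\section{Notation and background}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms,
$\|\cdot\|_q$ for the $L^q$ norm, and $\preceq$, $\prec$ for the Loewner
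order. Let $\mathbb S$ be the space of symmetric $p\times p$ matrices
and $\sym A=(A+A^\top)/2$. For $A\in\mathbb S$, the matrix $A^+$ is
obtained by replacing the negative eigenvalues of $A$ by zero, and
$A^-=A^+-A\succeq0$. Put $\ell_n=\log\log n$ for $n\ge16$ and $\ell_n=1$
otherwise. The letters $c,C$ denote positive nonrandom constants that
may change from line to line. In almost sure statements the constant in
$O(\cdot)$ may be random.

Let $P$ be the transition kernel, on a countably generated
$\sigma$-algebra. For the stationary chain set
\[
\gamma_t=\cov_F\{g(X_0),g(X_t)\},\qquad
\Gamma_i=\gamma_{2i}+\gamma_{2i+1},\qquad
\Sigma_m=-\gamma_0+2\sum_{i=0}^m\Gamma_i .
\]
The initial distribution is arbitrary. Except in
Section~\ref{sub:heavy}, we assume the following.
\begin{enumerate}
\item[(C1)] The chain is Harris ergodic, reversible with respect to $F$,
and geometrically ergodic.
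\item[(C2)] $\E_F\|g(X)\|^4<\infty$.
\item[(C3)] $\Gamma_1$ is positive definite.
\end{enumerate}
Condition (C3) says that no sequence $v^\top g(X_j)$ with $v\ne0$ is
serially uncorrelated. The same case is excluded in the proof of
Proposition~1 of \cite{DJ}.

By (C1), $P$ is a self-adjoint operator of norm $r<1$ on the mean zero
functions in $L^2(F)$ \cite{RR,KM}. Hence
$\gamma_t=\gamma_{-t}\in\mathbb S$, $\|\gamma_t\|\le Cr^{|t|}$ and
$\Sigma_m\to\Sigma$. Let $\mathcal E_v$ be the spectral measure of
$g_v=v^\top(g-\mu)$, so that
$v^\top\gamma_tv=\int\lambda^{|t|}\mathcal E_v(d\lambda)$. Let $\rho(v)$
be the least $a\ge0$ such that $\mathcal E_v$ is carried by $[-a,a]$.

The sets $\{v:\rho(v)\le a\}$ are preimages of spectral subspaces under
$v\mapsto g_v$, so they are nested linear subspaces. Therefore $\rho$
takes $J\le p$ values on $\real^p\setminus\{0\}$, and by (C3) they are
positive. Denote them by $\rho_1>\cdots>\rho_J$ and put
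\[
\tau_j=\frac1{4\log(1/\rho_j)},\qquad
V_j=\{v:\rho(v)\le\rho_j\},\qquad V_{J+1}=\{0\}.
\]
Let $\Pi_j$ be the orthogonal projection on $V_j$. Note that
$\rho_j^{2i}=n^{-1/2}$ when $i=\tau_j\log n$. The eigenvalues of
$\Gamma_i$ cross the noise level $n^{-1/2}$ between the indices
\[
\ulo=\min\{i:\lambda_{\min}(\Gamma_i)\le n^{-1/2}\}
\quad\text{and}\quad
\uhi=\min\{i:\lambda_{\max}(\Gamma_i)\le n^{-1/2}\}.
\]

\begin{proposition}\label{prop:spec}
The following hold for $i\ge0$ and $j\in\{1,\ldots,J\}$.
\begin{enumerate}
\item[(i)] $0\prec\Gamma_{i+1}\preceq\rho_1^2\Gamma_i$.
\item[(ii)] $\|\Gamma_i\Pi_j\|\le C\rho_j^{2i}$.
\item[(iii)] If $0<a<\rho_j$, there is $c_a>0$ such that
$v^\top\Gamma_iv\ge c_aa^{2i}\|v\|^2$ for all $i$ and all
$v\perp V_{j+1}$.
\item[(iv)] $\uhi/\log n\to\tau_1$ and $\ulo/\log n\to\tau_J$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~A. \end{proof}

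Two centered Gaussian elements of $\mathbb S$ appear in the limits. The
first, $W$, is standard: $\var\{\tr(AW)\}=\|A\|^2$ for $A\in\mathbb S$.
The second, $Z$, is defined through
$f(\omega)=\sum_{t\in\mathbb Z}\gamma_t\cos(t\omega)$ by
\[
\var\{\tr(AZ)\}=\frac1{\pi}\int_{-\pi}^{\pi}(1+\cos\omega)
\tr\{Af(\omega)Af(\omega)\}\,d\omega .
\]
We have
\[
v^\top f(\omega)v
=\int\frac{1-\lambda^2}{1-2\lambda\cos\omega+\lambda^2}\,
\mathcal E_v(d\lambda)\ge\frac{1-r}{1+r}\,v^\top\gamma_0v .
\]
So $\Sigma=f(0)$ is positive definite and $Z$ has full support in
$\mathbb S$.

\section{Estimation methods and their errors}\label{sec:method}

The empirical versions of $\gamma_t$, $\Gamma_i$ and $\Sigma_m$ are
\[
\gamma_{n,t}=\frac1n\sym\sum_{j=t+1}^n
\{g(X_{j-t})-\mu_n\}\{g(X_j)-\mu_n\}^\top,
\]
$\Gamma_{n,i}=\gamma_{n,2i}+\gamma_{n,2i+1}$ and
$\Sigma_{n,m}=-\gamma_{n,0}+2\sum_{i=0}^m\Gamma_{n,i}$, for
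$i,m\le\lfloor n/2-1\rfloor$.

\subsection{Multivariate initial sequence estimators}

Following \cite{DJ}, let $s_n$ be the first $m$ with
$\Sigma_{n,m}\succ0$. Let $t_n$ be the last index of the strictly
increasing run $|\Sigma_{n,s_n}|<|\Sigma_{n,s_n+1}|<\cdots$. Then
\[
\Sseq=\Sigma_{n,t_n},\qquad
\Sadj=\Sigma_{n,s_n}+2\sum_{i=s_n+1}^{t_n}\Gamma_{n,i}^+ .
\]
The determinant rule stops when the slowest direction reaches the noise
level. In particular the growth of $t_n$ is logarithmic.

\begin{theorem}\label{th:trunc}
With probability 1, $s_n$ exists for all large $n$ and
$t_n=\uhi+O(\ell_n^2)$. Hence $t_n/\log n\to\tau_1$.
\end{theorem}
\begin{proof} See Appendix~B. \end{proof}

\begin{theorem}\label{th:mIS}
Let $\Delta_n=\Sigma^{-1/2}\Sseq\Sigma^{-1/2}-I_p$.
\begin{enumerate}
\item[(i)] With probability 1, the sequence
$\{n/(16\,t_n\log\log n)\}^{1/2}\Delta_n$ is bounded and its set of
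limit points is $\{A\in\mathbb S:\|A\|\le1\}$. In particular,
\eqref{eq:intro} holds.
\item[(ii)] $\{n/(8t_n)\}^{1/2}\Delta_n\rightsquigarrow W$. In
particular,
\[
\sqrt{\frac{n}{8p\,t_n}}\;\log\frac{|\Sseq|}{|\Sigma|}
\rightsquigarrow\mathcal N(0,1)
\qquad\text{and}\qquad
\Pr(|\Sseq|<|\Sigma|)\to\frac12 .
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~B. \end{proof}

The normalizations involve only $n$, $p$ and $t_n$. The theorem
therefore gives upper bounds for $\Sigma$ and error bars for $|\Sigma|$
that need no further estimation.

\begin{corollary}\label{cor}
For $a\ge0$ let $\Sigma^{(a)}_n=\{1+a(t_n\ell_n/n)^{1/2}\}\Sseq$.
\begin{enumerate}
\item[(i)] With probability 1, $\Sigma^{(a)}_n\succ\Sigma$ holds for all
large $n$ if $a>4$, and fails infinitely often if $a<4$.
\item[(ii)] With probability 1, $|\Sigma^{(a)}_n|>|\Sigma|$ holds for
all large $n$ if $a>4/\sqrt p$, and fails infinitely often if
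$a<4/\sqrt p$.
\item[(iii)] The interval with endpoints
$|\Sseq|\exp\{\pm z_{1-\alpha/2}(8p\,t_n/n)^{1/2}\}$ covers $|\Sigma|$
with probability tending to $1-\alpha$. Here $z_{1-\alpha/2}$ is the
standard normal quantile.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{th:mIS}(i),
\[
\Sigma^{-1/2}\Sigma_n^{(a)}\Sigma^{-1/2}
=I_p+(t_n\ell_n/n)^{1/2}\{aI_p+4A_n+o(1)\},
\]
where $A_n$ is bounded and its limit points form the unit ball. On that
ball the minimum of $\lambda_{\min}$ is $-1$ and the minimum of the
trace is $-\sqrt p$. This proves (i) and (ii). Part (iii) follows from
Theorem~\ref{th:mIS}(ii).
\end{proof}

We turn to mISadj. Between the indices $\ulo$ and $\uhi$, some directions
of $\Gamma_{n,i}$ contain only noise. That noise largely cancels in mIS,
whereas mISadj keeps its positive part. Define
\[
B=2\sum_{j=2}^J(\tau_{j-1}-\tau_j)\,\E\{(\Pi_jZ\Pi_j)^-\},
\qquad w_n=\uhi-\ulo .
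\]

\begin{theorem}\label{th:adj}
The matrix $B$ is positive semi-definite with range $V_2$, and the
following hold.
\begin{enumerate}
\item[(i)] With probability 1, $(\sqrt n/\log n)(\Sadj-\Sigma)\to B$.
\item[(ii)] If $J\ge2$, then with probability 1,
$(\sqrt n/\log n)(|\Sadj|/|\Sigma|-1)\to\tr(\Sigma^{-1}B)>0$. In
particular $|\Sadj|>|\Sigma|$ for all large $n$.
\item[(iii)] For any $J$, $\Pr(|\Sadj|>|\Sigma|)$ tends to $1$ if and
only if $w_n/\sqrt{\log n}\to\infty$. It tends to $1/2$ if and only if
$w_n/\sqrt{\log n}\to0$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~B. \end{proof}

\subsubsection{Related estimators}

We take Kosorok's estimator in the form used in \cite{DJ}. It is
$\SK=\Sigma_{n,\kappa_n}$, where $\kappa_n$ is the largest $m$ with
$\Gamma_{n,1},\ldots,\Gamma_{n,m}$ all positive definite. This rule
stops when the fastest direction reaches the noise level, and so it omits
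part of the signal in the slower directions.

\begin{theorem}\label{th:K}
With probability 1, $\kappa_n=\ulo+O(\ell_n^2)$. If $J\ge2$, then with
probability 1, $|\SK|<|\Sigma|$ for all large $n$ and
\[
|\Sigma|-|\SK|=n^{-\theta/2+o(1)},\qquad
\theta=\frac{\log\rho_1}{\log\rho_J}\in(0,1).
\]
\end{theorem}
\begin{proof} See Appendix~B. \end{proof}

\section{Examples}\label{sec:examples}

\subsection{Multivariate AR(1) process}

The third simulation in \cite{DJ} uses $X_{n+1}=AX_n+U_{n+1}$ in
$\real^{12}$ and $g(x)=x$. The innovations are normal with identity
covariance, and $A$ is symmetric with eigenvalues
$2^{-1},\ldots,2^{-12}$. Conditions (C1)--(C3) hold, and
$\gamma_t=A^{|t|}(I_p-A^2)^{-1}$. Thus $J=12$ and $\rho_j=2^{-j}$. The
error of mK is $n^{-1/24+o(1)}$, while the errors of mIS and mISadj are
$O(n^{-1/2}\log n)$. The true effective sample size is
\[
n\prod_{j=1}^{12}\left(\frac{1-2^{-j}}{1+2^{-j}}\right)^{1/12}
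\approx0.839\,n .
\]
At $n=10^6$, Table~1 of \cite{DJ} reports the average estimates
$0.878n$ for mK, $0.839n$ for mIS and $0.830n$ for mISadj. So mK
underestimates $|\Sigma|$, mIS is centered, and mISadj overestimates it,
as Theorems~\ref{th:mIS}--\ref{th:K} predict.

\subsection{One decay rate or several}

Suppose that for some $a<\rho_1$ the spectral subspace of $P$ for
$\{a<|\lambda|\le\rho_1\}$ has dimension less than $p$. Then some $g_v$
with $v\neq0$ is orthogonal to it, so $J\ge2$. This covers every $g$
satisfying (C3) with $p\ge2$ when the state space is finite and the
eigenvalues of $P$ are simple and distinct in modulus.

Now suppose instead that the chain stays put with probability
$a\in(0,1)$ and otherwise draws afresh from $F$. Then
$\Gamma_i=a^{2i}(1+a)\gamma_0$ and $w_n=O(1)$. Even mISadj then
underestimates with limiting probability $1/2$.

\subsection{Fewer than four moments}\label{sub:heavy}

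\begin{proposition}\label{prop:heavy}
For each $q\in(2,4)$ there are a chain satisfying (C1) and a scalar $g$
satisfying (C3), with all moments of order less than $q$ finite, such
that $\limsup_nn^{1-2/q}(\Sseq-\Sigma)=\infty$ with probability 1.
\end{proposition}
\begin{proof} See Appendix~C. \end{proof}

Since $1-2/q<1/2$, the conclusion \eqref{eq:intro} can fail if the
exponent in (C2) is replaced by any smaller one.

\subsection{Discussion}

The guarantee \eqref{eq:DJ} is the same for mIS and mISadj, but only the
adjusted estimator leans toward overestimation. How far it leans depends
on the spread of the decay rates, which the user does not control.
Corollary~\ref{cor} gives a margin that works for every such spread. All
our results are for a fixed chain and fixed $p$, and we make no claim
about subgeometric chains.

\section*{Appendices}

\subsection*{A. Proof of Proposition~\ref{prop:spec}}

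We have
$v^\top\Gamma_iv'=\langle P^{2i}(I+P)g_v,g_{v'}\rangle_{L^2(F)}$, and so
\[
v^\top\Gamma_iv=\int\lambda^{2i}(1+\lambda)\,\mathcal E_v(d\lambda).
\]
On the support, $1+\lambda\ge1-r$ and $|\lambda|\le\rho_1$. Also
$\rho(v)>0$ for $v\ne0$. This gives (i). If $v\in V_j$, then
$\|P^{2i}(I+P)g_v\|_2\le2\rho_j^{2i}\|g_v\|_2$, which gives (ii).

For (iii) we may assume $a>\rho_{j+1}$, where $\rho_{J+1}=0$. The
nonnegative quadratic form $v\mapsto\mathcal E_v(\{|\lambda|>a\})$ has
kernel $V_{j+1}$, so it is at least $c\|v\|^2$ on $V_{j+1}^\perp$. Now
use $v^\top\Gamma_iv\ge(1-r)a^{2i}\mathcal E_v(\{|\lambda|>a\})$.

Taking $j=1$ and $j=J$ in (ii) and (iii) yields
\begin{equation}\label{eq:roots}
\lambda_{\max}(\Gamma_i)^{1/(2i)}\to\rho_1,\qquad
\lambda_{\min}(\Gamma_i)^{1/(2i)}\to\rho_J,
\end{equation}
and (iv) follows. \hfill$\Box$

\subsection*{B. Proofs of Theorems~\ref{th:trunc}--\ref{th:K}}

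We first approximate the empirical autocovariances by a Gaussian field,
jointly in the lag and the run length. In Lemmas~\ref{lem:hannan}--\ref{lem:couple}
the chain is stationary and indexed by $\mathbb Z$. Put
\[
Y_j=g(X_j)-\mu,\qquad
S_{n,t}=\sym\sum_{j=1}^n(Y_{j-t}Y_j^\top-\gamma_t),\qquad
\mathcal F_i=\sigma(X_j:j\le i).
\]
If $U$ is $\mathcal F_i$-measurable and $U'$ is a function of
$(X_j)_{j\ge i+h}$, the Markov property gives
\begin{equation}\label{eq:cov}
|\cov(U,U')|\le r^h\|U\|_2\|U'\|_2 .
\end{equation}
Riesz--Thorin interpolation between $L^2$ and $L^\infty$ gives, for
centered $g_1\in L^4(F)$,
\begin{equation}\label{eq:L4}
\|P^hg_1\|_4\le2r^{h/2}\|g_1\|_4 .
\end{equation}
We use the following published results.
\begin{enumerate}
\item[(F1)] Let $\zeta_0\in L^2$ be $\mathcal F_0$-measurable, with
$\E(\zeta_0\mid\mathcal F_{-u})\to0$ in $L^2$ as $u\to\infty$, and let
$\zeta_j$ be its shifts. Put
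$\|\zeta_0\|_H=\sum_{u\ge0}\|\E(\zeta_0\mid\mathcal F_{-u})
-\E(\zeta_0\mid\mathcal F_{-u-1})\|_2$. Then
\[
\Big\|\max_{n\le N}\Big|\sum_{j=1}^n\zeta_j\Big|\,\Big\|_2
\le2\sqrt N\|\zeta_0\|_H,\qquad
\E\sup_{n\ge1}\frac{|\sum_{j=1}^n\zeta_j|}{\sqrt{n\ell_n}}
\le C\|\zeta_0\|_H,
\]
with $C$ universal. The first bound is Doob's inequality applied for
each $u$. The second is due to Cuny \cite[Theorem~2.10]{Cuny}.

\item[(F2)] Under (C1) the $\beta$-mixing coefficients $\beta(h)$ decay
exponentially \cite{NT}. Suppose $M$ random vectors depend on successive
stretches of the chain that are at least $h$ apart. By Berbee's lemma
\cite{Berbee}, they agree with independent vectors having the same
marginals, outside an event of probability at most $M\beta(h)$.

\item[(F3)] Let $\xi_1,\ldots,\xi_M$ be independent centered vectors in
$\real^d$ with $\E\|\xi_l\|^4\le K^4$, and $M\ge2$. They can be coupled
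with independent centered Gaussian vectors $\xi'_l$ of the same
covariances so that
\[
\Big\|\max_{m\le M}\Big\|\sum_{l\le m}(\xi_l-\xi_l')\Big\|\,\Big\|_2
\le CK\sqrt{M\log M}\,(d/M)^{1/8},
\]
with $C$ universal (Mies and Steland \cite[Theorem~2.2]{MS}).
\end{enumerate}

\begin{lemma}\label{lem:hannan}
Let $g_1,g_2\in L^4(F)$ be real and centered, let $t\ge0$, and let
$\zeta_0$ be $g_1(X_{-t})g_2(X_0)$ minus its mean. Then (F1) applies and
\[
\|\zeta_0\|_H\le C\{\|g_1\|_2\|g_2\|_2
+(1+t)r^{t/2}\|g_1\|_4\|g_2\|_4\}.
\]
\end{lemma}
\begin{proof}
For $u<t$ the $u$th term of $\|\zeta_0\|_H$ is $\|g_1(X_{-t})d_u\|_2$,
where $d_u=P^ug_2(X_{-u})-P^{u+1}g_2(X_{-u-1})$. We have
$\|d_u\|_2\le r^u\|g_2\|_2$ and $\|d_u\|_4\le4r^{u/2}\|g_2\|_4$. Apply
\eqref{eq:cov} to the squares of the two factors, with $h=t-u-1$:
\[
\|g_1(X_{-t})d_u\|_2^2\le r^{2u}\|g_1\|_2^2\|g_2\|_2^2
+16r^{t-1}\|g_1\|_4^2\|g_2\|_4^2 .
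\]
For $u\ge t$ the $u$th term is at most
\[
\|\E(\zeta_0\mid\mathcal F_{-u})\|_2\le r^{u-t}\|g_1P^tg_2\|_2
\le2r^{u-t}r^{t/2}\|g_1\|_4\|g_2\|_4 .
\]
Summing over $u$ proves the lemma.
\end{proof}

By (F1) and Lemma~\ref{lem:hannan}, the variables
$\Theta_t=\sup_n\|S_{n,t}\|/\sqrt{n\ell_n}$ have bounded means. So
$\Theta=\sum_{t\ge0}\Theta_t/(1+t)^2$ is finite with probability 1, and
\begin{equation}\label{eq:crude}
\sum_{t=0}^m\|S_{n,t}\|\le\Theta\,(1+m)^2\sqrt{n\ell_n}
\qquad\text{for all }m,n .
\end{equation}

For $A,A'\in\mathbb S$ and $h\in\mathbb Z$ define
\[
Q_h(A,A')=\sum_{u\in\mathbb Z}\tr(A\gamma_uA'\gamma_{u+h})
=\frac1{2\pi}\int_{-\pi}^\pi\tr\{Af(\omega)A'f(\omega)\}
\cos(h\omega)\,d\omega .
\]
Let $\{G_t(s):t\in\mathbb Z,\ s\ge0\}$ be the centered Gaussian field in
$\mathbb S$ with
\[
\cov[\tr\{AG_t(s)\},\tr\{A'G_{t+h}(s')\}]=\min(s,s')\,Q_h(A,A').
\]
It is a Brownian motion in $s$, and it is stationary in $t$ with a
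bounded spectral density. The next lemma is Bartlett's classical formula
\cite{Bartlett} with an error term.

\begin{lemma}\label{lem:bartlett}
For $t,t'\ge0$, $b\ge1$ and $\|A\|=\|A'\|=1$,
\[
\big|b^{-1}\cov\{\tr(AS_{b,t}),\tr(A'S_{b,t'})\}-Q_{t'-t}(A,A')\big|
\le C\{b^{-1}+(1+t)r^{t/6}\}.
\]
The constant depends only on $p$, $r$ and an upper bound for
$\E\|Y_0\|^4$.
\end{lemma}
\begin{proof}
Consider the joint cumulant of four coordinates of $Y$, at times spanning
an interval of length $D$. Some gap between consecutive times has length
$h\ge D/3$. Suppose it is the first or the last gap. By \eqref{eq:L4},
reversibility and H\"older's inequality, the fourth moment is
$O(r^{h/2})$. Each of the three products of covariances is $O(r^h)$.
Suppose it is the middle gap. Then the cumulant is the covariance of the
first pair with the second pair, minus two products of covariances
across the gap. It is $O(r^h)$ by \eqref{eq:cov}. In both cases the
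cumulant is $O(r^{D/6})$.

With superscripts for coordinates,
\[
\cov(Y^i_{-t}Y^j_0,\,Y^k_{u-t'}Y^l_u)
=\gamma^{ik}_{u+t-t'}\gamma^{jl}_u
+\gamma^{il}_{u+t}\gamma^{jk}_{u-t'}+\text{cumulant}.
\]
Both $|u+t|+|u-t'|$ and the span of the four times are at least
$\max(t,|u|)$. So the absolute values of the last two terms sum over $u$
to $O\{(1+t)r^{t/6}\}$. The first term is $O(r^{|u|})$, so the weights
$(1-|u|/b)_+$ change its sum by $O(1/b)$. Multiply by $A_{ij}A'_{kl}$
and sum over the coordinates.
\end{proof}

\begin{lemma}\label{lem:couple}
Fix $L>0$, and let $\mathcal T_N$ be the set of integers in
$[(\log N)^{1/8},L\log N]$. For each large $N$ there is a copy of $G$,
on an extension of the probability space, such that
\[
\Pr\Big\{\max_{n\le N}\max_{t\in\mathcal T_N}\|S_{n,t}-G_t(n)\|
>\sqrt N(\log N)^{-2}\Big\}\le(\log N)^{-2}.
\]
\end{lemma}
\begin{proof}
Call a quantity \emph{negligible} if it is $O\{(\log N)^{-q}\}$ for
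every $q$. Regard $(S_{n,t})_{t\in\mathcal T_N}$ as a partial sum in
$\real^d$, with $d=O(\log N)$. We make a fixed number of replacements.
Each one either takes effect only on an event of negligible probability,
or has an error whose maximum over $n\le N$ has $L^2$ norm $\sqrt N$
times a negligible quantity. Markov's inequality then proves the lemma.
Put $b=\lceil N^{1/40}\rceil$ and $h=\lceil(\log N)^2\rceil$.

\emph{Truncation.} Replace $Y_j$ by $Y_j'$, the centered version of
$Y_j1\{\|Y_j\|\le b\}$. Both $Y_0'$ and $Y_0-Y_0'$ have bounded fourth
moments, and $\E\|Y_0-Y_0'\|^2\le Cb^{-2}$. By bilinearity,
Lemma~\ref{lem:hannan} and (F1), the error at lag $t$ is at most
$C\sqrt N\{b^{-1}+(1+t)r^{t/2}\}$. The factor in braces is negligible,
uniformly on $\mathcal T_N$. Each summand now has norm at most
$Cb^2\sqrt d$ in $\real^d$.

\emph{Blocking.} Divide time into $M=\lfloor N/b\rfloor$ blocks of
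length $b$. Rounding $n$ down to a multiple of $b$ costs at most
$Cb^3\sqrt d$. Split each block sum into a short part, made of the first
$h$ terms, and a long part. Successive long parts depend on stretches of
the chain at least $h/2$ apart, and so do successive short parts. By
(F2), each of the two sequences may be replaced by an independent
sequence. By Lemma~\ref{lem:hannan}, (F1) and Doob's inequality,
deleting the independent short parts costs at most $C\sqrt{Mdh}$.

\emph{Gaussian replacement.} Apply (F3) to the independent long parts,
with $K=Cb^3\sqrt d$. The cost is $N^{3/40+3/8}=N^{9/20}$ times a power
of $\log N$. Write the covariance matrix of a long part as
$b\mathbf Q'$. The Gaussian partial sums can be represented as
$(\mathbf Q')^{1/2}\mathbb B(mb)$, $m\le M$, where $\mathbb B$ is a
standard Brownian motion in $\real^d$.

\emph{Covariance.} Let $\mathbf Q$ be the covariance matrix of
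$(G_t(1))_{t\in\mathcal T_N}$, and define
$(G_t(s))_{t\in\mathcal T_N}=\mathbf Q^{1/2}\mathbb B(s)$. The lag $u$
autocovariance of $Y'$ differs from $\gamma_u$ by $O(r^{|u|}/b)$. Hence
Lemma~\ref{lem:bartlett}, applied to $Y'$ and the length $b-h$, shows
that $\mathbf Q'-\mathbf Q$ is negligible in norm. In operator norm,
\[
\|(\mathbf Q')^{1/2}-\mathbf Q^{1/2}\|_{\rm op}
\le\|\mathbf Q'-\mathbf Q\|_{\rm op}^{1/2},
\]
so $\mathbf Q'$ may be replaced by $\mathbf Q$. Finally,
$\|\mathbf Q\|_{\rm op}\le C$, and undoing the rounding of $n$ in
$\mathbb B$ costs $O\{(db\log N)^{1/2}\}$.
\end{proof}

We return to an arbitrary initial distribution. Define
\[
R_{n,i}=\sqrt n\,(\Gamma_{n,i}-\Gamma_i),\qquad
D_{n,m}=\Sigma^{-1/2}(\Sigma_{n,m}-\Sigma_m)\Sigma^{-1/2}.
\]

\begin{lemma}\label{lem:noise}
Fix $0<x<y$ and a Lipschitz function $\varphi:\mathbb S\to\real$. Let
$M_n$ be any random integers with $M_n/\log n\to\tau_1$ almost surely.
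With probability 1:
\begin{enumerate}
\item[(a)] $\max_{t\le y\log n}\|\gamma_{n,t}-\gamma_t\|
=O(n^{-1/2}\log^3n)$;
\item[(b)] $\max_{x\log n\le i\le y\log n}\|R_{n,i}\|=O(\ell_n^{1/2})$;
\item[(c)] the average of $\varphi(R_{n,i})$ over $i\in\mathcal I$ tends
to $\E\varphi(Z)$, uniformly over integer intervals
$\mathcal I\subset[x\log n,y\log n]$ with at least $\ell_n^2$ elements;
\item[(d)] $\{n/(16M_n\ell_n)\}^{1/2}D_{n,M_n}$ is bounded, and its set
of limit points is the closed unit ball of $\mathbb S$.
\end{enumerate}
Moreover,
\begin{enumerate}
\item[(e)] $\{n/(8M_n)\}^{1/2}D_{n,M_n}\rightsquigarrow W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $L$ large enough that all lags used below are at most $L\log n$.

\emph{Step 1: reduction to $S_{n,t}$.} For the stationary chain,
$\|Y_j\|=O(1+|j|^{1/4})$ by (C2) and the Borel--Cantelli lemma. Also
$\sum_{j=1}^nY_j=O(\sqrt{n\ell_n})$ by (F1). So the first $t$ summands
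of $S_{n,t}$ contribute $O(t^{3/2})$, and centering at $\mu_n$ rather
than $\mu$ changes $n\gamma_{n,t}$ by $O(\ell_n)$. Thus, with
probability 1,
\begin{equation}\label{eq:reduce}
n(\gamma_{n,t}-\gamma_t)=S_{n,t}+O(\log^2n)
\quad\text{uniformly in }t\le L\log n .
\end{equation}
For any other initial distribution, the law of $X_j$ tends to $F$ in
total variation. By Goldstein's maximal coupling \cite{Goldstein}, the
sequence $g(X_j)$ can be coupled with a stationary version so that the
two agree from a finite random time $T$ on. At each lag at most $T$
products are changed. So \eqref{eq:reduce} still holds, with $S_{n,t}$
computed from the stationary version. Now (a) follows from
\eqref{eq:crude}.

Fix $\alpha\in(1,2]$ and let $N_k=\lceil\alpha^k\rceil$. For
$N_{k-1}<n\le N_k$ we use Lemma~\ref{lem:couple} with $N=N_k$, placing
all the copies of $G$ on one probability space. The exceptional
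probabilities are summable in $k$. So, with probability 1, for large $k$
we may replace $S_{n,t}$ by $G_t(n)$ for all $t\in\mathcal T_N$, and the
sum of the errors over these lags is $o(\sqrt N)$.

\emph{Step 2: proof of (b) and (c).} Take $\alpha=2$. Each matrix
$Z_i(s)=s^{-1/2}\{G_{2i}(s)+G_{2i+1}(s)\}$ has the law of $Z$, and
$R_{n,i}=Z_i(n)+o(1)$ uniformly for $x\log n\le i\le y\log n$. Choose a
grid of $O(\log^2N)$ points in $[N/2,N]$ with mesh at most $N/\log^2N$.
Gaussian tail bounds, the reflection principle and a union bound give
two estimates, for all $i\le y\log N$, outside events of summable
probability. First, $\|Z_i(s)\|\le C\ell_N^{1/2}$ at every grid point.
Second, $Z_i$ oscillates by at most $C(\log N)^{-1/2}$ on every grid
cell. This proves (b), and it reduces (c) to the grid points.

For fixed $s$ the covariance matrix of $(Z_i(s))_{i\in\mathcal I}$ has
operator norm at most $C$, because the spectral density is bounded. If
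$\mathcal I$ has $m$ elements, the average of $\varphi\{Z_i(s)\}$ is
therefore a $Cm^{-1/2}$-Lipschitz function of a standard Gaussian
vector. By Gaussian concentration, it differs from $\E\varphi(Z)$ by
more than $\epsilon$ with probability at most $2\exp(-c\epsilon^2m)$.
Here $m\ge\ell_N^2/2$, and there are $O(\log^4N)$ pairs
$(s,\mathcal I)$. The total is summable in $k$, which proves (c).

\emph{Step 3: the upper bound in (d).} For integers $m_1\ge0$ and
$w\ge1$ put
\[
\Xi(s,m)=2\sum_{t=2m_1+2}^{2m+1}\Sigma^{-1/2}G_t(s)\Sigma^{-1/2},
\qquad
\Xi^*=\sup_{s\le N}\ \max_{m_1\le m\le m_1+w}\|\Xi(s,m)\| .
\]
If $A'=\Sigma^{-1/2}A\Sigma^{-1/2}$, then $Q_h(A',A')$ decays
exponentially in $|h|$, and
$\sum_hQ_h(A',A')=\tr(A'\Sigma A'\Sigma)=\|A\|^2$. Hence, uniformly in
$\|A\|=1$,
\begin{equation}\label{eq:var}
\var[\tr\{A\,\Xi(s,m)\}]=s\{8(m-m_1)+O(1)\}.
\end{equation}
Likewise $\E\|\Xi(s,m)-\Xi(s',m')\|^2\le C(w|s-s'|+N|m-m'|)$. In this
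metric the index set is covered by $O(\epsilon^{-4})$ balls of radius
$\epsilon\sqrt{Nw}$. Dudley's entropy bound and the Borell--TIS
inequality \cite{AT} give
\begin{equation}\label{eq:borell}
\E\,\Xi^*\le C\sqrt{Nw},\qquad
\Pr(\Xi^*>\E\,\Xi^*+z)\le\exp\Big\{-\frac{z^2}{2N(8w+C)}\Big\}.
\end{equation}
If $w=w(N)\to\infty$, it follows that
$\Pr\{\Xi^*>(1+\epsilon)(16Nw\ell_N)^{1/2}\}
\le(\log N)^{-(1+\epsilon)^2+o(1)}$, which is summable in $k$.

Let $m_n=\lfloor\tau_1\log n\rfloor$ and
$e_n=(16\tau_1n\ell_n\log n)^{1/2}$. First take
$m_1=\lceil(\log N)^{1/8}\rceil$ and $w=m_N-m_1$. By \eqref{eq:crude},
the lags up to $2m_1+1$ contribute
$O\{(\log N)^{1/4}(N\ell_N)^{1/2}\}$. Therefore
\begin{equation}\label{eq:DXi}
nD_{n,m_n}=\Xi(n,m_n)+o(\sqrt{N\log N}).
\end{equation}
This gives $\limsup_nn\|D_{n,m_n}\|/e_n\le(1+\epsilon)\sqrt\alpha$.
Letting $\epsilon\downarrow0$ and $\alpha\downarrow1$ bounds the limit
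superior by $1$.

Next fix a small $\delta>0$, and take
$m_1=\lfloor(\tau_1-\delta)\log N\rfloor$ and
$w=\lceil2\delta\log N\rceil$. Eventually $M_n$ and $m_n$ both lie in
$[m_1,m_1+w]$, and then
\begin{equation}\label{eq:osc}
n\|D_{n,M_n}-D_{n,m_n}\|\le2\,\Xi^*+o(\sqrt N).
\end{equation}
The right side is eventually at most $C\sqrt\delta\,e_n$. As $\delta$ is
arbitrary, the left side is $o(e_n)$ with probability 1. So the sequence
in (d) is bounded, it has the same limit points as $nD_{n,m_n}/e_n$, and
these lie in the unit ball.

\emph{Step 4: proof of (e).} Use Lemma~\ref{lem:couple} with $N=n$. Then
\eqref{eq:DXi} and \eqref{eq:osc} hold with remainders that are small in
probability. By \eqref{eq:DXi} and \eqref{eq:var},
$nD_{n,m_n}/(8nm_n)^{1/2}\rightsquigarrow W$. In \eqref{eq:osc} we have
$\E\,\Xi^*\le C(\delta n\log n)^{1/2}$. Markov's inequality and
$\delta\downarrow0$ now prove (e).

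\emph{Step 5: the lower bound in (d).} Fix $A\in\mathbb S$ with
$\|A\|<1$, and $\eta>0$ with $(1+\eta)\|A\|^2<1$. Now let
$N=N_k=\lceil\exp(k^{1+\eta})\rceil$ and
$m_1=\lceil(\log N)^{1/8}\rceil$. For large $k$ define
\[
U_k=2\sum_{t=2m_1+2}^{2m_N+1}
\Sigma^{-1/2}(S_{N,t}-S_{2N_{k-1},t})\Sigma^{-1/2},
\qquad
E_k=\{\|U_k/e_N-A\|<\epsilon\}.
\]
The ratio $N_{k-1}/N_k$ is smaller than every negative power of
$\log N$. So \eqref{eq:crude} and \eqref{eq:reduce} give
$ND_{N,m_N}-U_k=o(e_N)$ with probability 1.

By Lemma~\ref{lem:couple} and \eqref{eq:var}, outside an event of
probability at most $k^{-2}$ we have
$U_k/e_N=(2\ell_N)^{-1/2}W_k+o(1)$. Here the remainder has a nonrandom
bound, and $W_k$ is centered Gaussian with covariance tending to that of
$W$. Integrating the density of $W_k$ over the ball of radius 1 about
$(2\ell_N)^{1/2}A$ gives
\[
\Pr(E_k)\ge k^{-(1+\eta)\|A\|^2+o(1)}-k^{-2}.
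\]
Hence $\sum_k\Pr(E_k)=\infty$. For large $k$, the event $E_k$ depends
only on the $X_j$ with $3N_{k-1}/2\le j\le N_k$. By \eqref{eq:cov},
$|\cov(1_{E_l},1_{E_k})|\le r^{N_{k-1}/2}$ for $l<k$, and this is
summable over all pairs. The variance of $\sum_{k\le K}1_{E_k}$ is thus
at most its mean plus a constant. By Chebyshev's inequality, infinitely
many $E_k$ occur with probability 1. Taking countably many $\epsilon$ and
a countable dense set of $A$ completes the proof of (d).
\end{proof}

The last lemma says that a large positive block drops out of the negative
part of a matrix.

\begin{lemma}\label{lem:matrix}
Let $\Pi$ be an orthogonal projection and $K>0$. As $h\to\infty$,
$\|(H+z)^--(\Pi z\Pi)^-\|\to0$ uniformly over $z,H\in\mathbb S$ such
that $\|z\|\le K$, $H\Pi=0$ and $H\succeq h(I_p-\Pi)$.
\end{lemma}
\begin{proof}
Let $M=H+z+(K+1)I_p\succeq I_p$. Write $M$ in blocks for the range and
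the kernel of $\Pi$. Then $M_{11}=z_{11}+(K+1)I\succeq I$,
$\|M_{12}\|\le K$ and $M_{22}\succeq hI$. Block inversion gives
$M^{-1}=\mathrm{diag}(M_{11}^{-1},0)+O(1/h)$ uniformly.

Define $\psi(x)=\max(K+1-1/x,0)$ for $0<x\le1$ and $\psi(0)=0$. This
function is continuous, so $A\mapsto\psi(A)$ is uniformly continuous on
$\{0\preceq A\preceq I_p\}$. It remains to note that
$\psi(M^{-1})=(H+z)^-$ and
$\psi\{\mathrm{diag}(M_{11}^{-1},0)\}=(\Pi z\Pi)^-$.
\end{proof}

In the rest of this appendix, pathwise statements hold with probability
1 for all large $n$. We use Lemma~\ref{lem:noise} with $x=\tau_J/2$ and
$y=5\tau_1$, and record two consequences.

If $i\le\ulo-\ell_n^2$, Proposition~\ref{prop:spec}(i) gives
$\sqrt n\,\lambda_{\min}(\Gamma_i)\ge\rho_1^{-2(\ell_n^2-1)}$. This
exceeds every power of $\log n$. So Lemma~\ref{lem:noise}(a) shows that
\begin{equation}\label{eq:early}
\Gamma_{n,i}\succ0\quad\text{for all }i\le\ulo-\ell_n^2 .
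\end{equation}
The function $\varphi_0(z)=\max\{-1-\lambda_{\max}(z),0\}$ is Lipschitz,
and $\E\varphi_0(Z)>0$ because $Z$ has full support. So
Lemma~\ref{lem:noise}(c) shows that
\begin{equation}\label{eq:neg}
\text{any $\lceil\ell_n^2\rceil$ consecutive integers in
$[x\log n,y\log n]$ include an $i$ with $R_{n,i}\prec-I_p$.}
\end{equation}

\subsubsection*{B.1. Theorem~\ref{th:trunc}: The truncation point}

The matrices $\Sigma_m$ increase strictly to $\Sigma$. Let $m_0$ be the
first index with $\Sigma_{m_0}\succ0$. Since $\Sigma_{n,m}\to\Sigma_m$
for fixed $m$, the index $s_n$ exists and $s_n\le m_0$. If $m\le m_0-2$,
then $\lambda_{\min}(\Sigma_m)<0$, so $s_n\ge m_0-1$. If $s_n=m_0-1$
infinitely often, then $\Sigma_{m_0-1}$ is positive semi-definite and
singular, and $|\Sigma_{n,m_0-1}|\to0<|\Sigma_{m_0}|$. In every case
$t_n\ge m_0$.

By Lemma~\ref{lem:noise}(a),
\begin{equation}\label{eq:unif}
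\max_{m\le2\tau_1\log n}\|\Sigma_{n,m}-\Sigma_m\|=O(n^{-1/2}\log^4n).
\end{equation}
Hence $cI_p\preceq\Sigma_{n,m}\preceq CI_p$ for
$m_0\le m\le2\tau_1\log n$.

By \eqref{eq:neg}, some $i\in(\uhi,\uhi+\lceil\ell_n^2\rceil]$ has
$R_{n,i}\prec-I_p$. Since $\sqrt n\,\Gamma_i\preceq I_p$, we get
$\Gamma_{n,i}\prec0$ and $|\Sigma_{n,i}|<|\Sigma_{n,i-1}|$. Thus
$t_n<\uhi+\lceil\ell_n^2\rceil$.

Now take $i=t_n+1$. Concavity of the log determinant gives
\[
0\ge\log|\Sigma_{n,i}|-\log|\Sigma_{n,i-1}|
\ge2\tr(\Sigma_{n,i}^{-1}\Gamma_{n,i})
\ge c\lambda_{\max}(\Gamma_i)-Cn^{-1/2}\|R_{n,i}\| .
\]
That is,
\begin{equation}\label{eq:stop}
\sqrt n\,\lambda_{\max}(\Gamma_{t_n+1})\le C\|R_{n,t_n+1}\| .
\end{equation}
The right side is $O(\log^3n)$. If $t_n+1<\uhi$, the left side is at
least $\rho_1^{-2(\uhi-t_n-2)}$ by Proposition~\ref{prop:spec}(i). So
$t_n\ge\uhi-O(\ell_n)$. Proposition~\ref{prop:spec}(iv) gives the last
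assertion. \hfill$\Box$

\subsubsection*{B.2. Theorem~\ref{th:mIS}: Limit laws for mIS}

By Theorem~\ref{th:trunc} and Lemma~\ref{lem:noise}(b), the right side
of \eqref{eq:stop} is in fact $O(\ell_n^{1/2})$.
Proposition~\ref{prop:spec}(i) then bounds the omitted tail:
\[
0\preceq\Sigma-\Sigma_{t_n}=2\sum_{i>t_n}\Gamma_i
\preceq\frac{2\,\Gamma_{t_n+1}}{1-\rho_1^2}=O\{(\ell_n/n)^{1/2}\}.
\]
So $\Delta_n=D_{n,t_n}+o\{(t_n/n)^{1/2}\}$. The two matrix limit laws
follow from Lemma~\ref{lem:noise}(d) and (e) with $M_n=t_n$.

Both $|\Sseq|/|\Sigma|-1$ and $\log(|\Sseq|/|\Sigma|)$ equal
$\tr\Delta_n+O(\|\Delta_n\|^2)$. The trace maps the unit ball onto
$[-\sqrt p,\sqrt p]$, and $\tr W\sim\mathcal N(0,p)$. Since
$16t_n/\log n\to4/\log(1/\rho_1)$, the statements about determinants
follow. \hfill$\Box$

\subsubsection*{B.3. Theorem~\ref{th:adj}: Overestimation by mISadj}

On the event $Z\prec-I_p$, which has positive probability,
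$(\Pi_jZ\Pi_j)^-\succeq\Pi_j$. So $\E\{(\Pi_jZ\Pi_j)^-\}$ is positive
semi-definite with range $V_j$. This proves the claim about $B$.

Set
\[
\Psi_n=\sqrt n\,(\Sadj-\Sseq)=2\sum_{i=s_n+1}^{t_n}T_{n,i},
\qquad T_{n,i}=(\sqrt n\,\Gamma_i+R_{n,i})^- .
\]
The matrix $A^-$ is the projection of $-A$ on the positive semi-definite
cone, and $\|A^-\|$ is the distance from $A$ to that cone. Hence
$A\mapsto A^-$ is 1-Lipschitz and $\|T_{n,i}\|\le\|R_{n,i}\|$. By
\eqref{eq:early}, Theorem~\ref{th:trunc} and Lemma~\ref{lem:noise}(b),
\begin{equation}\label{eq:Psi}
\Psi_n=2\sum_{\ulo\le i<\uhi}T_{n,i}+O(\ell_n^3).
\end{equation}

\emph{Parts (i) and (ii).} Fix a small $\delta>0$. By
Lemma~\ref{lem:noise}(c) with $\varphi=\|\cdot\|$, the indices with
$|i/\log n-\tau_j|\le\delta$ for some $j$ contribute at most
$C\delta\log n$ to \eqref{eq:Psi}. By Proposition~\ref{prop:spec}(iv),
the remaining indices form the intervals
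\[
\mathcal I_j=\{i:\tau_j+\delta<i/\log n<\tau_{j-1}-\delta\},
\qquad 2\le j\le J .
\]
For $i\in\mathcal I_j$ let $H=\sqrt n(I_p-\Pi_j)\Gamma_i(I_p-\Pi_j)$.
Proposition~\ref{prop:spec}(ii) gives
\[
\|\sqrt n\,\Gamma_i-H\|\le2\sqrt n\,\|\Gamma_i\Pi_j\|
\le Cn^{-\delta/(2\tau_j)}.
\]
Proposition~\ref{prop:spec}(iii), with index $j-1$ and $a$ close to
$\rho_{j-1}$, gives $H\succeq h_n(I_p-\Pi_j)$, where $h_n\to\infty$ does
not depend on $i$.

Fix $K>0$. When $\|R_{n,i}\|\le K$ we apply Lemma~\ref{lem:matrix}.
Otherwise we bound both negative parts by $\|R_{n,i}\|$. Uniformly on
$\mathcal I_j$, this gives
\[
\|T_{n,i}-(\Pi_jR_{n,i}\Pi_j)^-\|
\le o(1)+4\max(\|R_{n,i}\|-K/2,\,0).
\]
Apply Lemma~\ref{lem:noise}(c) to the last term and to the entries of
$z\mapsto(\Pi_jz\Pi_j)^-$, and then let $K\to\infty$ through the
integers. We obtain
\[
\frac1{\log n}\sum_{i\in\mathcal I_j}T_{n,i}
\to(\tau_{j-1}-\tau_j-2\delta)\,\E\{(\Pi_jZ\Pi_j)^-\}.
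\]
Letting $\delta\downarrow0$ gives $\Psi_n/\log n\to B$. By
Theorem~\ref{th:mIS}(i), $\sqrt n(\Sseq-\Sigma)=o(\log n)$. This proves
(i). Part (ii) follows by expanding the determinant, since $B\ne0$ when
$J\ge2$.

\emph{Part (iii).} For $i\ge\ulo$ we have
$\lambda_{\min}(\sqrt n\,\Gamma_i+R_{n,i})\le1+\lambda_{\max}(R_{n,i})$.
Therefore
\[
\varphi_0(R_{n,i})\le\tr T_{n,i}\le\sqrt p\,\|R_{n,i}\| .
\]
Insert this in \eqref{eq:Psi}. Use Lemma~\ref{lem:noise}(c) if
$w_n\ge\ell_n^2$, and Lemma~\ref{lem:noise}(b) otherwise. The result is
\[
cw_n-O(\ell_n^3)\le\tr\Psi_n\le Cw_n+O(\ell_n^3).
\]
By concavity, $\sqrt n\log(|\Sadj|/|\Sseq|)$ lies between
$\tr(\Sadj^{-1}\Psi_n)$ and $\tr(\Sseq^{-1}\Psi_n)$. Since
$\Psi_n\succeq0$ and both estimators tend to $\Sigma$, it satisfies the
same bounds as $\tr\Psi_n$, with other constants. Let $\mathsf N$ be the
standard normal distribution function. Theorem~\ref{th:mIS}(ii) now
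gives
\[
\mathsf N\Big(\frac{cw_n}{\sqrt{\log n}}\Big)-o(1)
\le\Pr(|\Sadj|>|\Sigma|)
\le\mathsf N\Big(\frac{Cw_n}{\sqrt{\log n}}\Big)+o(1).
\]
Both equivalences follow. \hfill$\Box$

\subsubsection*{B.4. Theorem~\ref{th:K}: Underestimation by mK}

By \eqref{eq:early}, $\kappa_n\ge\ulo-\ell_n^2-1$. By \eqref{eq:neg},
some $i\in(\ulo,\ulo+\lceil\ell_n^2\rceil]$ has $R_{n,i}\prec-I_p$, and
then $\lambda_{\min}(\Gamma_{n,i})<0$. So $\kappa_n=\ulo+O(\ell_n^2)$
and $\kappa_n/\log n\to\tau_J$.

The matrix $\Sigma-\Sigma_{\kappa_n}$ is positive definite. By
Proposition~\ref{prop:spec}(i) and \eqref{eq:roots}, its norm is
$\rho_1^{2\kappa_n\{1+o(1)\}}=n^{-\theta/2+o(1)}$, because
$\theta=\tau_J/\tau_1$. Thus
\[
|\Sigma|-|\Sigma_{\kappa_n}|
=\{1+o(1)\}\,|\Sigma|\tr\{\Sigma^{-1}(\Sigma-\Sigma_{\kappa_n})\}
=n^{-\theta/2+o(1)}.
\]
By \eqref{eq:unif}, $|\SK|-|\Sigma_{\kappa_n}|=O(n^{-1/2}\log^4n)$. This
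is of smaller order when $\theta<1$. \hfill$\Box$

\subsection*{C. Proof of Proposition~\ref{prop:heavy}}

Let $(\xi_j)$ be the stationary chain on $\{-1,1\}$ that changes sign
with probability $1/4$. Independently, let $(\varepsilon_j)$ be
independent symmetric variables with $\Pr(|\varepsilon_j|>x)=x^{-q}$ for
$x\ge1$. Take $X_j=(\xi_j,\varepsilon_j)$ and
$g(X_j)=\xi_j+\varepsilon_j$. The chain is reversible and uniformly
ergodic. Also $\gamma_t=2^{-t}$ for $t\ge1$, and $\Sigma_0>0$.

For $t\ge1$, the partial sums of $\varepsilon_{j-t}\varepsilon_j$,
$\xi_{j-t}\varepsilon_j$ and $\varepsilon_{j-t}\xi_j$ are martingales
given $(\xi_j)$, and their increments have bounded variance. So are the
partial sums of $\xi_j\varepsilon_j$. By Doob's inequality and the
Borel--Cantelli lemma along powers of two, all of them are
$O(\sqrt n\log^2n)$, uniformly in $t\le L\log n$. The products
$\xi_{j-t}\xi_j$ are covered by \eqref{eq:crude}. As in
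\eqref{eq:reduce}, the boundary and centering terms are $O(\log^2n)$. So
the bound of Lemma~\ref{lem:noise}(a) holds for $t\ge1$, and
\[
\gamma_{n,0}-\gamma_0=\zeta_n/n+O(n^{-1/2}\log^3n),\qquad
\zeta_n=\sum_{j=1}^n(\varepsilon_j^2-\E\varepsilon_j^2).
\]
It follows that eventually $s_n=0$ and, as in \eqref{eq:early},
$t_n\ge m:=\uhi-\lceil\ell_n^2\rceil$. Since
$\Sigma-\Sigma_m=n^{-1/2+o(1)}$,
\[
\Sseq\ge\Sigma_{n,m}\ge\Sigma+\zeta_n/n-n^{-1/2+o(1)}.
\]
The variables $n^{-2/q}\zeta_n$ converge in distribution to a stable law
of index $q/2$, which is unbounded above. By Kolmogorov's zero--one law,
$\limsup_nn^{-2/q}\zeta_n=\infty$ with probability 1. Since
$1-2/q<1/2$, the proposition follows. \hfill$\Box$

\end{document}
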